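\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\P{\mathbb{P}}
\def\C{\mathcal{C}}
\def\real{\mathbb{R}}

\begin{document}

\title{A Short Derivation of Mixed Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixed graphical models of Yang, Ravikumar, Allen, Baker, Wan and Liu (2014) rest on a characterization theorem. If each response variable, given the other responses and the covariates, follows an exponential family and depends only on its neighbors, then the conditional log-density is, up to base measures, a clique-wise polynomial in the sufficient statistics. The coefficient of a clique depends only on the covariates that all its members share. We prove this theorem in full from the formula for a line through two points. One expansion yields the polynomial form, the restriction to cliques and the restriction on covariates. It uses neither the Hammersley--Clifford theorem nor any functional equation, and it gives the coefficients explicitly. We also show that the graph recovery theorem stated without proof in the same paper is false as printed, and we prove a corrected version.
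\end{abstract}

\section{Introduction}

\subsection{Motivation}

Counts, binary indicators and continuous measurements are often recorded together. It is usually easier to choose a distribution for each variable given the others than to choose a joint distribution, so one wants to know which joint distributions such choices allow. Yang et al.\ \cite[Theorem~2]{source} answer this question for exponential families with covariates. They call the resulting models mixed conditional random fields (CRFs), and obtain their Block Directed Markov Random Fields (BDMRFs) by multiplying these together.

We take this characterization as the main theorem of \cite{source}, since all the new models there are built from it. Our purpose is to prove it simply. The other principal assertion of that paper, on graph recovery \cite[Theorem~8]{source}, is treated separately.

\subsection{Background and Related Work}

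\subsubsection{Markov Random Fields}

The Hammersley--Clifford theorem says that a positive Markov density is a product of clique factors. The original proof expands a product of commuting substitution operators; see Clifford \cite{clifford}. Grimmett \cite{grimmett} uses M\"obius inversion, and Borkar \cite{borkar} uses a change of measure. These results leave the form of the factors undetermined.

\subsubsection{Exponential Family Conditionals}

Besag \cite{besag} determined the factors for pairwise models with exponential family conditionals, and Hardouin and Yao \cite{hardouin} allowed several parameters per node. Yang et al.\ extended Besag's argument to larger cliques \cite{yang15}, to covariates \cite{yang13}, and to covariates with responses of different types \cite{source}. Tansey et al.\ \cite{tansey} extended it to vector-valued sufficient statistics. The method in this line of work has two stages: expand the log-density into unknown potentials, then identify the potentials through functional equations.

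Without a graph, the multilinear form of the log-density is also known from the theory of conditionally specified distributions. See Arnold and Strauss \cite{arnold91} and the survey \cite{arnold01}.

Our proof borrows the product of commuting operators from Hammersley and Clifford, and the expansion it produces is classical tensor-product interpolation. What we add is the choice of operators: they take the slope and the intercept with respect to a sufficient statistic. With this choice the second stage disappears.

\subsection{Summary \& Organization}

Section~\ref{sec:crf} states the characterization and compares our proof with the earlier ones. Section~\ref{sec:learn} concerns graph recovery. Proofs are in the Appendix. The proof of the main theorem is Appendix~\ref{app:main}, and it relies on no other result.

\section{Exponential Family Mixed CRFs}\label{sec:crf}

\subsection{Model Specification}

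Let $Y\in\mathcal Y_1\times\dots\times\mathcal Y_p$ be a response vector and $X\in\mathcal X_1\times\dots\times\mathcal X_q$ a covariate vector. Write $\P[y|x]$ for the conditional density of $Y$ with respect to a product measure. Let $G_Y$ be an undirected graph on $V=\{1,\dots,p\}$, and let $\C_Y$ be its set of nonempty cliques, singletons included. Each $s\in V$ has neighbors $N_Y(s)$ in $G_Y$ and covariate neighbors $N_{YX}(s)\subseteq\{1,\dots,q\}$. Put $N_{YX}(C)=\bigcap_{s\in C}N_{YX}(s)$.

There are two hypotheses at each node $s$. The first is that its conditional density lies in an exponential family:
\begin{equation}\label{eq:exp}
\log\P[y_s|y_{V\setminus s},x]=E_s(y_{V\setminus s},x)\,B_s(y_s)+M_s(y_s)-\bar D_s(y_{V\setminus s},x),
\end{equation}
where the four functions are real-valued and $E_s$ is arbitrary. The second is the local Markov property:
\begin{equation}\label{eq:markov}
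\P[y_s|y_{V\setminus s},x]=\P[y_s|y_{N_Y(s)},x_{N_{YX}(s)}].
\end{equation}
As in \cite{source}, identities between densities are understood at every point of the product domain. This includes $\P[y|x]=\P[y_{V\setminus s}|x]\,\P[y_s|y_{V\setminus s},x]$.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:main}
If \eqref{eq:exp} and \eqref{eq:markov} hold for all $s\in V$, then there are functions $\theta_C$ such that
\begin{equation}\label{eq:joint}
\log\P[y|x]=\sum_{C\in\C_Y}\theta_C\big(x_{N_{YX}(C)}\big)\prod_{s\in C}B_s(y_s)+\sum_{s\in V}M_s(y_s)-A\big(\theta(x)\big),
\end{equation}
where $A$ is the log-normalization function. In particular, $\P[y|x]$ factors according to $G_Y$. Conversely, every conditional density of the form \eqref{eq:joint} satisfies \eqref{eq:exp} and \eqref{eq:markov}.
\end{theorem}

Taking $q=0$ gives mixed Markov random fields. If a joint density is a product over blocks of variables, with each block conditioned on its parent blocks, then applying the theorem to each factor gives the BDMRF form of \cite[Section~3]{source}.

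The idea of the proof is as follows. The function $F=\log\P[y|x]-\sum_sM_s(y_s)$ is affine in each $B_s$ separately, with slope $E_s$. It is therefore a multi-affine polynomial in the $B_s$, and $\theta_C$ is its mixed slope at the origin in the variables of $C$. \emph{Any} $s\in C$ may be differentiated first, so $\theta_C$ can be computed from $E_s$ alone. Since $E_s$ sees only the neighbors of $s$, both graphical restrictions follow.

\subsection{Comparison to Earlier Proofs}

The proof in \cite{source} starts from an expansion about $y=0$ with unknown potentials, taking the clique factorization as given. It solves for the one-node potentials. It then equates two expressions for each two-node potential and separates variables. The three-node case is indicated, and the higher orders are asserted by analogy. One could instead start from the multilinear form in \cite{arnold91,arnold01}. That route needs a proof of that form, followed by a further argument for the cliques and the covariates.

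In Appendix~\ref{app:main} there are no unknown potentials to solve for, and all orders of interaction are handled by a single identity. The clique factorization is proved along the way. The domains need not contain $0$, and no continuity or minimality of the $B_s$ is assumed.

\subsection{An Example}

Let $p=2$ with $B_1,B_2$ nonconstant. Write $\partial_s$ and $I_s$ for the slope and intercept with respect to $B_s$. The expansion in the proof is
\[
F=I_1I_2F+B_1\,\partial_1I_2F+B_2\,I_1\partial_2F+B_1B_2\,\partial_1\partial_2F .
\]
Hence $\theta_{\{1,2\}}=\partial_2E_1=\partial_1E_2$. This coefficient vanishes if the nodes are not adjacent, and it can involve only their common covariates.

The example also clarifies the word ``consistent'' in the statement in \cite{source}. Both there and here, the conditionals are those of a given random vector. An arbitrary list of conditionals need not come from any joint law: for binary variables, $E_1=y_2$ and $E_2=0$ violate $\partial_2E_1=\partial_1E_2$.

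\section{Learning BDMRFs}\label{sec:learn}

Let $Y$ be one block of a BDMRF and $X$ the variables in its parent blocks. Following \cite[Section~4]{source}, assume pairwise interactions and linear covariate functions. Fix $s\in V$. Let $z\in\real^{p+q}$ consist of $z_0=1$ and the sufficient statistics of all the variables in $(Y_{V\setminus s},X)$. Given these variables, $Y_s$ has natural parameter $\theta^*\cdot z$. Write $D$ for its log-partition function, equal to $+\infty$ outside its domain.

From $n$ i.i.d.\ samples, the estimate $\widehat\theta$ minimizes
\begin{equation}\label{eq:est}
\Phi(\theta)=\ell(\theta)+\sum_{t\ne0}w_t|\theta_t|,\qquad
\ell(\theta)=\frac1n\sum_{j=1}^n\Big\{D(\theta\cdot z^{(j)})-(\theta\cdot z^{(j)})\,B_s(Y_s^{(j)})\Big\}.
\end{equation}
Here $w_t=\lambda>0$ for responses and $w_t=\mu>0$ for covariates. Let $d_Y$ and $d_X$ be the largest numbers of response and covariate neighbors of a node, and set
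\[
m=\max\{\lambda\sqrt{d_Y},\,\mu\sqrt{d_X}\},\qquad N=\max\{n,p+q\},\qquad Q=\nabla^2\ell(\theta^*).
\]
Given $\rho>0$, we say that \emph{recovery holds} if $\widehat\theta$ is unique, its nonzero edge weights are at exactly the true neighbors of $s$, and its response and covariate parts satisfy
\begin{equation}\label{eq:err}
\|\widehat\theta_Y-\theta^*_Y\|_2+\|\widehat\theta_X-\theta^*_X\|_2\le 5m/\rho .
\end{equation}

\subsection{The Statement as Printed}

Theorem~8 of \cite{source} takes $\rho$ to be the least eigenvalue of the Hessian. It assumes that the weights of the true edges are at least $10m/\rho$ in absolute value, and that
\begin{gather*}
M_1\sqrt{(\log p)/n}\le\lambda\le M_2,\qquad M_1\sqrt{(\log q)/n}\le\mu\le M_2,\\
n\ge L(d_Y+d_X)^2(\log p+\log q)(\log N)^2,
\end{gather*}
for suitable positive constants $M_1,M_2,L$. It asserts recovery with probability at least $1-c_1N^{-2}-e^{-c_2n}-e^{-c_3n}$.

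\begin{proposition}\label{prop:false}
This assertion is false for every choice of the constants. There are fixed Gaussian models with $p=2$ and $q=3$, and penalties satisfying its hypotheses for large $n$, such that, respectively:
\begin{itemize}
\item[(a)] the probability of recovery tends to $0$;
\item[(b)] $Q\to I$, but the probability of recovery has upper limit less than $1$.
\end{itemize}
\end{proposition}

Part (a) uses the design of Zhao and Yu \cite{zhao} and shows that an incoherence condition is missing. Part (b) shows that the probability bound must change even when incoherence holds.

\subsection{A Corrected Guarantee}

Let $S=\{0\}\cup\{t:\theta^*_t\neq0\}$, $w_0=\min\{\lambda,\mu\}$, $\bar w=\max\{\lambda,\mu\}$ and $d=1+d_Y+d_X$. Fix positive numbers $\rho,\sigma,K,\delta,\kappa_2,\kappa_3$ and $\alpha\in(0,1]$. Let $\mathcal G_s$ be the event, determined by $z^{(1)},\dots,z^{(n)}$, on which the following hold.
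\begin{itemize}
\item[(C1)] $Q_{SS}\succeq\rho I$ and $\frac1n\sum_jz_S^{(j)}(z_S^{(j)})^T\preceq\sigma^2I$. For all $t$, $\frac1n\sum_j(z_t^{(j)})^2\le\sigma^2$ and $\max_j|z_t^{(j)}|\le K$.
\item[(C2)] For all $t\notin S$, $\sum_{u\in S}|(Q_{tS}Q_{SS}^{-1})_u|\,w_u\le(1-\alpha)w_t$.
\item[(C3)] Each interval $[\theta^*\cdot z^{(j)}-\delta,\ \theta^*\cdot z^{(j)}+\delta]$ lies in the interior of the domain of $D$, and on it $D''\le\kappa_2$ and $|D'''|\le\kappa_3$.
\end{itemize}
These are versions, for two penalties, of the conditions in \cite{yang15,chen}.

\begin{theorem}\label{thm:learn}
Suppose that the nonzero edge weights are at least $10m/\rho$ in absolute value, and that
\begin{equation}\label{eq:small}
\frac{dK\bar w^2}{w_0}\le\min\Big\{\kappa_2\sigma^2\delta,\ \frac{\rho\delta}2,\ \frac{\alpha\rho^2}{16\kappa_3\sigma^2}\Big\}.
\end{equation}
Then recovery holds with probability at least
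\[
\P(\mathcal G_s)-2\sum_t\exp\Big(-\frac{n\alpha^2w_t^2}{128\kappa_2\sigma^2}\Big),
\]
where the sum is over all $p+q$ coordinates.
\end{theorem}

For example, take $\lambda^2=\mu^2=512\kappa_2\sigma^2(\log N)/(\alpha^2n)$. A union bound gives recovery at all $p$ nodes with probability at least $\P(\bigcap_s\mathcal G_s)-2N^{-2}$. If $K=O(\log N)$ and the other constants are fixed, then \eqref{eq:small} holds once $n$ exceeds a constant times $d^2(\log N)^3$. This is the sample size of \cite{source} when $n$ is at most polynomial in $p+q$.

\section{Discussion}

Theorem~\ref{thm:main} has the hypotheses and conclusion of \cite[Theorem~2]{source}, and its proof amounts to interpolating in one coordinate at a time.

Theorem~\ref{thm:learn} is weaker than the printed \cite[Theorem~8]{source}, as any correct version must be. Proposition~\ref{prop:false} shows the need for an incoherence condition and for a different probability bound. We do not claim that the remaining conditions are necessary. In particular, \eqref{eq:small} is stronger than a constant upper bound on the penalties; similar restrictions appear in \cite{chen,li}. The proof of Theorem~\ref{thm:learn} is a compact form of Wainwright's primal--dual witness method \cite{wainwright}, as applied in \cite{yang15,chen,li}, and we claim no new method there.

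\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The node-conditional densities are positive, so changing one coordinate of $y$ cannot turn a positive value of $\P[y|x]$ into zero. Hence $\P[y|x]>0$ everywhere, and we may set
\[
F=\log\P[y|x]-\sum_{s\in V}M_s(y_s).
\]
For each $s$, choose $u_s,v_s\in\mathcal Y_s$ with $B_s(u_s)\ne B_s(v_s)$. Define the slope and intercept of a function $g(x,y)$ by
\[
\partial_sg=\frac{g|_{y_s=v_s}-g|_{y_s=u_s}}{B_s(v_s)-B_s(u_s)},\qquad
I_sg=g|_{y_s=u_s}-B_s(u_s)\,\partial_sg .
\]
(If $B_s$ is constant, take any $u_s$ and put $\partial_s=0$.) Both operators are linear combinations of substitutions for $y_s$. They therefore remove the variable $y_s$, and for $t\ne s$ they commute with $\partial_t$, with $I_t$, and with multiplication by $B_t=B_t(y_t)$.

Up to a term not involving $y_s$, $F$ equals $\log\P[y_s|y_{V\setminus s},x]-M_s(y_s)$. So \eqref{eq:exp} says that $F$ is affine in $B_s$, that is, $F=(I_s+B_s\partial_s)F$. Likewise, \eqref{eq:markov} shows that $\partial_sF$ depends only on $y_{N_Y(s)}$ and $x_{N_{YX}(s)}$. Apply the first fact at every node and multiply out:
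\begin{equation}\label{eq:expand}
F=\prod_{s\in V}(I_s+B_s\partial_s)\,F=\sum_{C\subseteq V}\theta_C(x)\prod_{s\in C}B_s,
\qquad \theta_C:=\Big(\prod_{t\notin C}I_t\prod_{t\in C}\partial_t\Big)F .
\end{equation}
For any $s\in C$, we may apply $\partial_s$ first in computing $\theta_C$. This has two consequences.
\begin{itemize}
\item If another node $t\in C$ is not adjacent to $s$, then $\partial_t\partial_sF=0$, so $\theta_C=0$. Thus a nonempty $C$ contributes only if it is a clique.
\item If $j\notin N_{YX}(s)$, then changing $x_j$ changes neither $\partial_sF$ nor $\theta_C$. This holds for every $s\in C$, so $\theta_C$ depends only on $x_{N_{YX}(C)}$.
\end{itemize}
Since $\P[\,\cdot\,|x]$ integrates to one, $\theta_\emptyset(x)=-A(\theta(x))$. Thus \eqref{eq:expand} is \eqref{eq:joint}.

Conversely, collecting the terms of \eqref{eq:joint} that contain $y_s$ gives \eqref{eq:exp} with $E_s=\sum_{C\ni s}\theta_C\prod_{t\in C\setminus s}B_t$. This involves only the neighbors of $s$, which gives \eqref{eq:markov}. \qed

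\subsection{Proof of Proposition~\ref{prop:false}}

Let $X\in\real^3$ be centered Gaussian with unit variances, $\mathrm{Cov}(X_1,X_2)=0$, and $\mathrm{Cov}(X_1,X_3)=\mathrm{Cov}(X_2,X_3)=\gamma\in\{0,2/3\}$. The covariance matrix is positive definite because $2\gamma^2<1$. Set
\[
Y_1=X_1+X_2+\varepsilon_1,\qquad Y_2=\varepsilon_2,
\]
where $\varepsilon_1,\varepsilon_2$ are standard normal and independent of each other and of $X$. Take $s=1$. Then $\ell$ is half the mean squared error up to a constant, and $Q$ converges almost surely to a positive definite matrix. So if $\lambda,\mu\to0$ and obey their lower bounds, all the printed hypotheses eventually hold.

Let $\widehat\Sigma$ be the sample covariance matrix of $(X_1,X_2,X_3,Y_2)$, and let $\zeta$ be the vector of their sample covariances with $\varepsilon_1$, both with divisor $n$. Then $\sqrt n\,\zeta$ has a nondegenerate Gaussian limit. Let $\Delta$ be the error in the four edge weights. After eliminating the intercept, the optimality conditions for \eqref{eq:est} say that $g=\widehat\Sigma\Delta-\zeta$ satisfies $|g_t|\le w_t$, with $g_t=-w_t$ whenever $\widehat\theta_t>0$.

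(a) Take $\gamma=2/3$ and $\lambda=\mu=n^{-1/4}$. For large $n$, recovery forces $\Delta$ to be supported on $T=\{1,2\}$, with both entries of $\widehat\theta_T$ positive. Then
\[
g_3=\widehat\Sigma_{3T}\widehat\Sigma_{TT}^{-1}(\zeta_T-\mu\mathbf 1)-\zeta_3=-\big(4/3+o_P(1)\big)\mu .
\]
This violates $|g_3|\le\mu$ with probability tending to one.

(b) Take $\gamma=0$, so that $Q\to I$, and set $\lambda,\mu$ equal to their lower bounds. Both are constant multiples of $n^{-1/2}$. Outside an event of probability $o(1)$, the bound \eqref{eq:err} implies
\[
|\zeta_1|\le\|\widehat\Sigma\Delta\|_2+\mu\le cn^{-1/2}
\]
for a fixed $c$. The probability that $|\zeta_1|\le cn^{-1/2}$ tends to a limit less than one. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}

Condition on a design in $\mathcal G_s$. The variables $Y_s^{(j)}$ are then independent, with natural parameters $\eta_j=\theta^*\cdot z^{(j)}$. Let $\xi=\nabla\ell(\theta^*)$. For $|\tau|K\le\delta$,
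\[
\log\mathbb E\,e^{-n\tau\xi_t}=\sum_j\Big\{D(\eta_j+\tau z_t^{(j)})-D(\eta_j)-\tau z_t^{(j)}D'(\eta_j)\Big\}\le\frac{n\kappa_2\sigma^2\tau^2}{2}.
\]
By \eqref{eq:small} we may take $\tau=\pm\alpha w_t/(8\kappa_2\sigma^2)$. Markov's inequality and a union bound give $|\xi_t|\le\alpha w_t/8$ for all $t$, except with the probability subtracted in the theorem. Assume these bounds from now on.

Put $W=\|w_S\|_2\le\bar w\sqrt d$ and $r=2W/\rho$. Consider the ball of vectors $\Delta$ supported on $S$ with $\|\Delta\|_2\le r$. On this ball, $|\Delta\cdot z^{(j)}|\le K\sqrt d\,r\le\delta$ by \eqref{eq:small}. Let $\Delta$ minimize $\Phi(\theta^*+\Delta)$ over the ball. Taylor's theorem and \eqref{eq:small} give
\begin{equation}\label{eq:taylor}
g:=\nabla\ell(\theta^*+\Delta)=Q\Delta+e,\qquad |e_t|\le|\xi_t|+\tfrac12\kappa_3K\sigma^2r^2\le\tfrac14\alpha w_t .
\end{equation}
The directional derivative of $\Phi$ along $-\Delta$ is nonnegative, so $g\cdot\Delta\le\sum_tw_t|\Delta_t|$. Hence
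\[
\rho\|\Delta\|_2^2\le\Delta^TQ\Delta\le\tfrac54\sum_{t\in S}w_t|\Delta_t|\le\tfrac54W\|\Delta\|_2 .
\]
Thus $\|\Delta\|_2\le5W/(4\rho)<r$, and the norm constraint is inactive. The optimality conditions for \eqref{eq:est} therefore hold on $S$, and in particular $|g_u|\le w_u$ for $u\in S$. For $t\notin S$, \eqref{eq:taylor} and (C2) give
\[
|g_t|=\big|Q_{tS}Q_{SS}^{-1}(g_S-e_S)+e_t\big|\le\big\{(1-\alpha)(1+\tfrac\alpha4)+\tfrac\alpha4\big\}w_t<w_t .
\]
So $\widehat\theta=\theta^*+\Delta$ is a global minimizer, and convexity gives
\[
\Phi(\theta)-\Phi(\widehat\theta)\ge\sum_{t\notin S}(w_t-|g_t|)\,|\theta_t|\qquad\text{for every }\theta.
\]
All minimizers are therefore supported on $S$. Since $Q_{SS}\succ0$, the vectors $z_S^{(j)}$ span $\real^S$, and $B_s$ is not almost surely constant, so $D$ is strictly convex on its domain. Hence $\ell$ is strictly convex on $\real^S$ where it is finite, and the minimizer is unique.

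If $S=\{0\}$, all estimated edge weights are zero and recovery holds. Otherwise $w_0\le m$, so $W^2\le3m^2$. The left side of \eqref{eq:err} is then at most
\[
\sqrt2\,\|\Delta\|_2\le\frac{5\sqrt6}{4}\,\frac m\rho<\frac{5m}\rho .
\]
Each true edge weight is at least $10m/\rho$ in absolute value, so none is estimated as zero. \qed

\end{document}
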